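# Coupled group expectile regression with a dense and vanishing scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coupled group penalized expectile regression (COGPER) separates the groups of predictors that act on the mean from those that act on the scale. Its theory treats the scale groups as a cost: they must be few, and they enlarge the error bound for the mean. We ask what they really cost. For additive polynomial groups of degree $m$ and a design that fills a cube, we determine the minimax rate for a sparse mean under every scale function. The scale may involve all $K\gg n$ groups and may vanish. Its positivity implies that only its $2m$ largest groups affect the rate, apart from a constant offset, and $2m$ cannot be reduced. A localized COGPER, built from $O(\log n)$ convex fits, attains the known-scale rate up to constants without knowing the scale. Outside a bounded set of groups, it also selects the mean groups at the smallest possible order of signal. For instance, when the scale is one uniform covariate, $s$ mean groups can be selected at signal $\sqrt s\,(\log K)/n$ instead of $\sqrt{(\log K)/n}$. If the design does not fill the cube, an unknown scale can cost a power of $n$.

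**Keywords** Expectile · Group Lasso · Heteroscedasticity · Minimax rate · Variable selection

## 1 Introduction

High-dimensional data are often heteroscedastic, and the predictors that drive the spread of a response need not be those that drive its mean. Expectile regression (Newey and Powell 1987) reveals such predictors through an asymmetric squared loss. Building on Efron (1991), Gu and Zou (2016) coupled this loss with least squares to fit the sparse linear scale model $y=\mathbf x^\top\boldsymbol\beta+(\mathbf x^\top\boldsymbol\gamma)\epsilon$, where $\mathbf x^\top\boldsymbol\gamma>0$. Ouhourane et al. (2024) extended the method to grouped predictors under the name COGPER. Their leading example is the additive model, in which a group is a polynomial or spline basis of one covariate.

The theory of COGPER handles $\boldsymbol\beta$ and $\boldsymbol\gamma$ alike. Both must be sparse, and its design conditions fail once the scale groups contain more than $n$ predictors. With $K$ groups, its error bounds and signal requirements are of order at least $\sqrt{(\log K)/n}$, as is unavoidable for homoscedastic errors (Lounici et al. 2011). However, scale groups also tell us which observations are precise. This suggests a question that seems not to have been asked: *how well can the mean groups be estimated and selected if nothing is assumed about $\boldsymbol\gamma$ except the positivity that defines the model?*

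Weighting by an estimated scale is classical; see Koenker and Zhao (1994) for the linear scale model. High-dimensional versions include Daye et al. (2012) and Dalalyan et al. (2013). Sharpnack and Kolar (2014) proved that estimated weights can match the true ones when the log-variance is sparse and the scale and its inverse grow more slowly than any power of $n$. Variances that approach zero can change the rate itself, as Sarantsev (2026) shows for a single mean with observed variances.

The closest work is that of Baby et al. (2023). For a $p$-dimensional Gaussian design with $p<n$ and scale $|\mathbf x^\top\boldsymbol\gamma|$, they alternate between the mean and the scale and obtain the minimax rate $n^{-1/2}+p/n$ up to logarithmic factors. Their guarantee, like that of Sharpnack and Kolar, rests on a low-dimensional or sparse scale vector.

In this paper, we remove that requirement for additive polynomial groups. We attach to each scale function a rate that no method can beat, even with the scale known. We then attain this rate with the scale unknown, with constants that are uniform over all scale functions. There is no sparsity condition on the scale, no lower bound on it, and no logarithmic loss. Our design differs from that of Baby et al. (2023), so neither result contains the other. The sparse counterpart of their rate appears as one member of a family, together with its selection threshold.

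Several tools are borrowed. Sign constraints are known to act as a regularizer (Meinshausen 2013; Slawski and Hein 2013), and recursive dyadic partitions are standard in adaptive estimation (Donoho 1997). The contraction argument for our last stage follows Zhang (2013). The lower bound is a channel capacity argument of the kind used by Wang et al. (2010). The new step is to show that a partition with $O(\log n)$ cells, involving boundedly many covariates, captures the information in any scale function and can be found by COGPER.

Section 2 defines the rate and gives the lower bounds. Section 3 presents the localized COGPER and its theory. Section 4 contains examples and Sect. 5 a discussion. The proofs are in the appendices.

## 2 Scale groups and information about the mean

### 2.1 Overview of the linear scale model

Fix a degree $m\ge1$ and a level $\tau\in(1/2,1)$. Let $\chi_1,\dots,\chi_m$ be the nonconstant orthonormal Legendre polynomials on $[0,1]$ of degree at most $m$. For $Z\in[0,1]^K$, group $k$ is $\mathbf x_k=(\chi_1(Z_k),\dots,\chi_m(Z_k))^\top$. We observe $2n$ independent copies $(Z^i,y_i)$ from

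$$y=f^*(Z)+\sigma(Z)\epsilon,\qquad f^*=\beta_0^*+\sum_{k=1}^K\mathbf x_k^\top\boldsymbol\beta_k^*,\qquad \sigma=\gamma_0^*+\sum_{k=1}^K\mathbf x_k^\top\boldsymbol\gamma_k^*.\tag{1}$$

The mean groups are $\mathcal A_1=\{k:\boldsymbol\beta_k^*\ne0\}$ and the scale groups are $\mathcal A_2=\{k:\boldsymbol\gamma_k^*\neq0\}$. The vector $\boldsymbol\beta^*$ collects the slopes.

Let $\mathcal V$ be the space of functions $h(z)=h_0+\sum_kh_k(z_k)$ with $\deg h_k\le m$. Let $\mathcal V_S$ be the subspace of functions that depend only on the coordinates in $S$. A *box* is a product $B=\prod_kI_k$ of nondegenerate subintervals of $[0,1]$. Its volume is $|B|$, and $T_B=\{k:I_k\ne[0,1]\}$.

We write $|h|_{B,k}$ for the standard deviation of $h_k$ under the uniform law on $I_k$, and drop $B$ when it is the whole cube. Thus $|f^*|_k=\|\boldsymbol\beta_k^*\|_2$. The sub-Gaussian norm is $\|\xi\|_{SG}=\sup_{j\ge1}j^{-1/2}(\mathbb E|\xi|^j)^{1/j}$.

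Set $d=s\log K$. We impose the following conditions for some $b\ge1$.

- (C1) $Z$ has a density, and the conditional density of each $Z_k$ given the other coordinates lies in $[1/b,b]$ on $[0,1]$.
- (C2) If $h\in\mathcal V$ and $\mathbb Eh(Z)=0$, then $\|h(Z)\|_{SG}^2\le b\sum_k|h|_k^2$ and $\mathbb Eh(Z)^2\ge b^{-1}\sum_k|h|_k^2$.
- (C3) $\epsilon$ is independent of $Z$, with mean $0$, variance $1$ and $\|\epsilon\|_{SG}\le b$.
- (C4) $\sigma(Z)>0$ almost surely.
- (C5) $|\mathcal A_1|\le s$, $1\le s\le\sqrt K$, $K\ge K_0$ and $C_0d\le n\le e^K$.

Here $C_0$ and $K_0$ are large constants. Unless stated otherwise, constants depend only on $(m,b,\tau)$, and in particular not on $\sigma$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

Conditions (C1) and (C2) allow dependence. They hold, for example, for independent covariates with densities bounded above and below. Nothing is assumed about $\mathcal A_2$.

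### 2.2 The rate attached to a scale function

By (C1) and (C4), $\sigma\ge0$ on the whole cube. An additive function is minimized coordinate by coordinate, so

$$\sigma(z)=\sigma_0+\sum_{k=1}^K\sigma_k(z_k),\qquad\sigma_0\ge0,\quad\min_{[0,1]}\sigma_k=0.\tag{2}$$

We measure group $k$ by $o_k=\max\sigma_k$, which is of the order of $\|\boldsymbol\gamma_k^*\|_2$. Put $M=\max\sigma=\sigma_0+\sum_ko_k$. The rate $r=r(\sigma)$ is the unique positive solution of

$$n\Lambda_\sigma(r)=s\log K,\qquad\Lambda_\sigma(u)=\mathbb E\log\Big(1+\frac{u^2}{\sigma(Z)^2}\Big).\tag{3}$$

The expectation is finite by Lemma 2 in Appendix 1. Since $\sigma\le M$, we always have $r\le M\sqrt{2d/n}$. Although (3) involves a $K$-dimensional integral, only $2m$ dimensions matter.

**Theorem 1** *Assume (C1)–(C5), and number the groups so that $o_1\ge o_2\ge\cdots$. Replace every scale component after the first $2m$ by its maximum:*

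$$\bar\sigma(z)=\sigma_0+\sum_{k\le2m}\sigma_k(z_k)+\sum_{k>2m}o_k.$$

*Then $r(\sigma)\le r(\bar\sigma)\le Cr(\sigma)$. The statement is false with $2m-1$ in place of $2m$.*

For a fixed scale function, the rate can be read from its zeros.

**Proposition 2** *Assume (C1)–(C5), and let $\sigma$ be a fixed function of finitely many coordinates with $\sigma_0=0$. For $k\in\mathcal A_2$, let $m_k$ be the largest multiplicity of a zero of $\sigma_k$ in $[0,1]$, and put $\alpha=\sum_{k\in\mathcal A_2}1/m_k$. With constants that may depend on $\sigma$,*

$$r\asymp\begin{cases}(d/n)^{1/\alpha}&\text{if }\alpha<2,\\ \sqrt{d/\{n\log(n/d)\}}&\text{if }\alpha=2,\\ \sqrt{d/n}&\text{if }\alpha>2.\end{cases}$$

*If instead $\sigma_0>0$, then $r\asymp\sqrt{d/n}$.*

### 2.3 Theory for a known scale

The next lower bounds hold separately for each scale function.

**Theorem 3** *Assume (C1)–(C5) with $\epsilon\sim N(0,1)$, and suppose that $\sigma$ and the law of $Z$ are known. Let $\mathcal K$ be any set of at least $K/2$ groups. Fix an estimator $\hat{\boldsymbol\beta}$ and a selector $\hat{\mathcal A}_1$. For each statement below, there is a $\boldsymbol\beta^*$ with at most $s$ active groups under which the statement holds with probability at least $1/3$.*

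(a) $\|(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)_{\mathcal K}\|_2\ge cr$.

(b) $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\ge c(r+M/\sqrt n)$.

(c) $\hat{\mathcal A}_1\ne\mathcal A_1$, *although* $\mathcal A_1\subset\mathcal K$ *and* $\min_{k\in\mathcal A_1}\|\boldsymbol\beta_k^*\|_2\ge cr/\sqrt s$.

Appendix 3 contains the proofs of these three results.

## 3 Localized COGPER

### 3.1 Methodology: the partition algorithm

Restricting model (1) to a box gives a model of the same form. We can therefore fit COGPER, bisect the box along the strongest scale group, and repeat on both halves. Each fit only needs to be accurate to a fixed fraction of the local noise level.

Let $\rho_\tau(u)=|\tau-\mathbb 1_{(u\le0)}|u^2$, and let $e_\tau$ be the $\tau$-expectile of $\epsilon$. Use the first $n$ observations. Write $n_B$ for the number of them in $B$, $\operatorname{ave}_B$ for the average over these, and $\operatorname{pen}_B(h)=\sum_{k\ge1}|h|_{B,k}$. Given a label $t>0$, the local COGPER-GLasso fit is

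$$(\hat f_B,\hat g_B)\in\arg\min_{f,g\in\mathcal V}\ \operatorname{ave}_B\{\rho_{0.5}(y-f)+\rho_\tau(y-f-g)\}+\lambda_B\{\operatorname{pen}_B(f)+\operatorname{pen}_B(g)\},\tag{4}$$

with $\lambda_B=C_1t\sqrt{(\log K)/n_B}$. Its target is $(f^*,g^*)$, where $g^*=e_\tau\sigma$. Put $N=C_0d$.

**Algorithm 1** The COGPER partition

Start from the cube with any label $t_0\ge M$. Process each box $B$, with label $t$, as follows.

1. Solve (4). Set $G_0=\operatorname{ave}_B\hat g_B$ and $G_k=|\hat g_B|_{B,k}$ for $k\ge1$.
2. If $G_0\le at/4$, replace $t$ by $t/2$ and return to Step 1.
3. If $\max_{k\ge1}G_k>2\eta t$, $|T_B|\le2m$ and $n|B|\ge2N$, bisect $B$ along a maximizing coordinate. Give both halves the label $t$.
4. Otherwise declare $B$ a leaf, with label $t_B=t$.

The constants $a$, $\eta$ and $C_1$ are discussed in Sect. 3.3. From the leaves, define

$$T=\bigcup_BT_B,\qquad H=\sum_B\frac{n|B|}{t_B^2},\qquad\hat r=\sqrt{d/H},\qquad\bar t=\max_Bt_B.\tag{5}$$

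The *dominant groups* $T^*$ are the $\min(q_*,|\mathcal A_2|)$ groups with the largest $o_k$, where $q_*$ is a constant given in Appendix 2. Thus $T^*$ is a nonrandom subset of $\mathcal A_2$ of bounded size.

**Proposition 4** *Assume (C1)–(C5). With probability at least $1-K^{-2}$, Algorithm 1 stops after at most $C\log n+\log_2(t_0/M)$ fits, and*

$$T\subset T^*,\qquad ct_B\le\max_B\sigma\le t_B\ \text{ for every leaf }B,\qquad\hat r\asymp r(\sigma).$$

The proof is in Appendix 2. In particular, the rate $r(\sigma)$ can be estimated within a constant factor.

### 3.2 Weighted regression with GLLA penalty

The last $n$ observations are used to fit the mean. Let $t(z)$ be the label of the leaf containing $z$, and define

$$\|h\|_w^2=\frac1H\sum_{i>n}\frac{h(Z^i)^2}{t(Z^i)^2},\qquad\lambda=C_2\sqrt{\frac{\log K}H},\qquad\lambda'=C_2\bar t\sqrt{\frac{\log K}n}.$$

We apply the group local linear approximation (GLLA) of the minimax concave penalty (Zou and Li 2008; Ouhourane et al. 2024), leaving the groups in $T$ unpenalized.

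**Algorithm 2** The weighted GLLA fit

1. Set $f^{(0)}=0$ and $L=\lfloor\log_4s\rfloor+2$.
2. For $\ell=0,\dots,L-1$, compute $\lambda_k^{(\ell)}=(\lambda-|f^{(\ell)}|_k/\theta)_+$ and
$$f^{(\ell+1)}\in\arg\min_{f\in\mathcal V}\ \tfrac12\|y-f\|_w^2+\sum_{k\notin T}\lambda_k^{(\ell)}|f|_k.\tag{6}$$
3. Return $\hat{\mathcal A}_1=\{k\notin T:|f^{(L)}|_k>0\}\cup\{k\in T:|f^{(L)}|_k>\lambda'\}$.
4. Add to $f^{(L)}$ the unweighted least squares fit of $y-f^{(L)}$ on $\mathcal V_T$. Return the sum $\hat f$ and its slope vector $\hat{\boldsymbol\beta}$.

### 3.3 Implementation

Problems (4) and (6) are convex, and are of the types solved by the groupwise descent algorithms of Ouhourane et al. (2024). The inputs are the sparsity bound $s$ and any upper bound $t_0$ for $M$. A loose $t_0$ only adds fits at the root. The tuning constants $a,\eta,\theta,C_0,C_1,C_2$ depend on $(m,b,\tau)$ alone and are fixed in the proofs.

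If a box is empty or Algorithm 1 does not stop, the output may be defined arbitrarily. Neither happens on the event of Proposition 4.

### 3.4 Theory for the localized COGPER

Our main result matches the three lower bounds of Theorem 3, with $\mathcal K$ the complement of $T^*$.

**Theorem 5** *Assume (C1)–(C5). With probability at least $1-K^{-1}$, statements (a) and (c) hold. For each $x\ge1$, statement (b) holds with probability at least $1-K^{-1}-e^{-x}$.*

(a) $\big(\sum_{k\notin T^*}\|\hat{\boldsymbol\beta}_k-\boldsymbol\beta_k^*\|_2^2\big)^{1/2}\le Cr(\sigma)$.

(b) $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2+\|\hat f-f^*\|_{L^2(P_Z)}\le C\{r(\sigma)+M\sqrt{x/n}\}$.

(c) $\hat{\mathcal A}_1=\mathcal A_1$, *provided that* $\|\boldsymbol\beta_k^*\|_2\ge Cr(\sigma)/\sqrt s$ *for all* $k\in\mathcal A_1$, *and* $\|\boldsymbol\beta_k^*\|_2\ge CM\sqrt{(\log K)/n}$ *for* $k\in\mathcal A_1\cap T^*$.

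The proof is in Appendix 4. Neither the constants nor the sample size condition involve the number of scale groups.

### 3.5 The role of the design condition

Positivity is informative because (C1) forces it to hold on the whole cube. A sub-Gaussian design with well-conditioned covariance is not enough.

**Proposition 6** *Let $m=s=1$, $K=n^3+1$ and $\epsilon\sim N(0,1)$. For all large $n$ and every estimator $\hat\beta_1$, there is a model (1) with $f^*=\beta_1^*x_1$, satisfying (C2)–(C4) and with design density at most $2$, in which*

$$P(|\hat\beta_1-\beta_1^*|\ge cn^{-1/2})\ge1/4.$$

*In the same model, least squares weighted by the true $\sigma^{-2}$ has error at most $Cn^{-5/8}$ with probability at least $9/10$. Here $b$, $c$ and $C$ are absolute constants.*

The proof is in Appendix 5.

## 4 Some examples

**Table 1** Orders of the estimation rate and the selection threshold outside the dominant groups, with $d=s\log K$. The fourth row needs $m\ge2$. The last row is uniform in $\delta\in[0,1]$

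| Scale $\sigma(z)$ | Rate $r$ | Threshold $r/\sqrt s$ |
|---|---|---|
| $1+z_1$ | $\sqrt{d/n}$ | $\sqrt{(\log K)/n}$ |
| $z_1+z_5$ | $\sqrt{d/\{n\log(n/d)\}}$ | $\sqrt{(\log K)/\{n\log(n/d)\}}$ |
| $z_1$ | $d/n$ | $\sqrt s\,(\log K)/n$ |
| $(z_1-1/2)^2$ | $(d/n)^2$ | $s^{3/2}\{(\log K)/n\}^2$ |
| $z_1+\frac{\delta}{K-1}\sum_{k\ge2}z_k$ | $d/n+\sqrt{\delta d/n}$ | $\sqrt s\,(\log K)/n+\sqrt{\delta(\log K)/n}$ |

The first four rows follow from Proposition 2. In the last row, all $K$ groups act on the scale when $\delta>0$. Theorem 1 reduces this scale to $\bar\sigma\asymp z_1+\delta$, for which integration gives $\Lambda_{\bar\sigma}(u)\asymp u^2/(u+\delta)$ when $u\le1$. The gain thus persists when the noise is small without being zero.

In terms of the uniform variables $\Phi(Z_k)$, the scales $z_1$ and $z_1+z_5$ are those of the two simulation scenarios of Ouhourane et al. (2024). Their Gaussian predictors are not covered by (C1). On any design that is covered, both scales allow a better order than $\sqrt{(\log K)/n}$.

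For $\sigma=z_1$, the total error is of order $n^{-1/2}+s(\log K)/n$. As long as $s\log K\le\sqrt n$, the whole mean function is therefore estimated at the rate of a single parameter.

## 5 Discussion

Under our design conditions, an unknown scale costs only a constant factor in estimating and selecting the mean groups, however many groups it involves. The reason is the identity $M=\sigma_0+\sum_ko_k$, which has an analogue on every box. It bounds the group Lasso norm of the scale by the local noise level. It also shows that many comparable scale groups can only make the noise small together, which rarely happens.

The results have limits. The degree $m$ is fixed, a bound on $|\mathcal A_1|$ is an input, and the tuning constants from the proofs are conservative. We have not studied the procedure numerically. The signal condition for the dominant groups is not claimed to be optimal. Splines with many knots and categorical factors, for which the scale may vanish on a set of positive probability, need other arguments.

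## Appendix 1: Preliminary lemmas

Put $q=2m+1$ and $\kappa=2/q$, so that $\kappa<1/m$. All boxes below satisfy $|T_B|\le q$. We write $P_B$ and $\mathbb E_B$ for conditioning on $Z\in B$. Let $o_k(B)$ be the oscillation (maximum minus minimum) of $\sigma_k$ on $I_k$. Then

$$M_B:=\max_B\sigma=\min_B\sigma+\sum_ko_k(B).\tag{7}$$

We have $M_B>0$, since $\sigma$ is a nonzero polynomial.

Set $|h|_{B,0}=|\mathbb E_Bh|$. Let $\|h\|_B$ and $\|h\|_{B,1}$ be the $\ell_2$ and $\ell_1$ norms of $(|h|_{B,k})_{k\ge0}$, and write $\|h\|$ for $\|h\|_B$ when $B$ is the cube. Whenever $C_0$ is required to be large, the requirement involves only constants that do not depend on $C_0$. The constant $K_0$ is chosen last.

Let $p$ be a polynomial of degree at most $m$, with oscillation $o$ on an interval $I$. By rescaling and equivalence of norms, $\max_I|p'|\le Co/|I|$. For the same reason, there is $c_m\in(0,1)$ such that each of the following lies in $[c_mo,o]$:

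- the standard deviation of $p$ on $I$;
- the average of $p-\min_Ip$ on $I$;
- the oscillation of $p$ on either half of $I$.

Remez's inequality (Borwein and Erdélyi 1995, Sect. 5.1) gives $\max_I|p|\le(4|I|/|E|)^m\sup_E|p|$ for $E\subset I$ of positive measure. Hence, for $p\not\equiv0$ and $x>0$,

$$\big|\{z\in I:|p(z)|\le x\max\nolimits_I|p|\}\big|\le4x^{1/m}|I|.\tag{8}$$

We also use two inequalities for independent $\xi_i$ with $\|\xi_i\|_{SG}\le1$ (Vershynin 2010, Propositions 5.10 and 5.16). For centered $\xi_i$, Hoeffding's inequality gives $P(|\sum v_i\xi_i|\ge x)\le e\cdot e^{-cx^2/\|\mathbf v\|_2^2}$. Bernstein's inequality gives $P(|\sum_{i\le j}(\xi_i^2-\mathbb E\xi_i^2)|\ge jx)\le2e^{-cj\min(x,x^2)}$.

**Lemma 1**

(a) *$P(Z\in B)\asymp|B|$. Under $P_B$, any $q$ or fewer coordinates have a joint density within constant factors of the uniform density on the product of their sides.*

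(b) *For $h\in\mathcal V$, $\mathbb E_Bh^2\asymp\|h\|_B^2$, and $\|h\|_{SG}\le C\|h\|_B$ under $P_B$.*

(c) *There are constants $0<a\le1\le a'$ such that*

$$aM_B\le\mathbb E_Bg^*\le a'M_B,\qquad a\,o_k(B)\le|g^*|_{B,k}\le a'o_k(B).$$

*Proof* By the chain rule and (C1), the conditional density of $Z_S$ given $Z_{S^c}$ lies in $[b^{-|S|},b^{|S|}]$, since each factor is an average of full conditional densities. This gives (a).

It also shows that $P_B$ is within constant factors of the law under which $Z_{T_B}$ is uniform on its sides and independent of the other coordinates, which keep their original law. Put $V^2=\sum_{k\ge1}|h|_{B,k}^2$. Under this product law, $h$ has variance $\asymp V^2$ and centered sub-Gaussian norm at most $CV$. This follows from boundedness for the components in $T_B$, and from (C2) for the rest. Both properties pass to $P_B$, because a variance is a minimum of second moments and centering at most doubles the sub-Gaussian norm. This proves (b).

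The expectile equation reads $e_\tau=(2\tau-1)\mathbb E|\epsilon-e_\tau|$. Moreover, $\frac12\mathbb E|\epsilon|\le\mathbb E|\epsilon-e_\tau|\le1+e_\tau$ and $\mathbb E|\epsilon|\ge(\mathbb E\epsilon^4)^{-1/2}\ge c$. Hence $e_\tau\asymp1$. Now (c) follows from (a), (7) and the polynomial facts. □

**Lemma 2**

(a) $\mathbb E_B\sigma^{-\kappa}\le CM_B^{-\kappa}$.

(b) *Suppose that $\sigma\ge\sum_kp_k(z_k)$ on $B$, where $p_k$ has degree at most $m$, is nonnegative on $I_k$, and has maximum $\mu_k$ there. If there are disjoint sets $J_1,\dots,J_q$ with $\sum_{k\in J_l}\mu_k\ge\mu>0$ for each $l$, then $\mathbb E_B\sigma^{-2}\le C\mu^{-2}$.*

(c) *If $\max_ko_k(B)\le M_B/(4q)$, then $\mathbb E_B\sigma^{-2}\le CM_B^{-2}$.*

*Proof* Put $U_k=p_k(Z_k)/\mu_k$, omitting the indices with $\mu_k=0$. By (8), $\kappa<1/m$ and Lemma 1(a), we have $\mathbb E_B\prod_lU_{k_l}^{-\kappa}\le C$ for any $q$ or fewer distinct indices.

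For (a), take $p_k=\sigma_k-\min_{I_k}\sigma_k$. By (7), $\sigma/M_B$ is a convex combination of $1$ and the $U_k$. The claim follows from the convexity of $x^{-\kappa}$.

For (b), let $W_l=\sum_{k\in J_l}p_k(Z_k)$. Then $\sigma^{-2}\le\prod_lW_l^{-\kappa}$. By convexity, $W_l^{-\kappa}$ is at most $\mu^{-\kappa}$ times a convex combination of the $U_k^{-\kappa}$, $k\in J_l$. Expand the product and take expectations.

Part (c) is clear if $\min_B\sigma\ge M_B/2$. Otherwise, put $\mu=M_B/(4q)$. The numbers $o_k(B)$ are at most $\mu$, and their sum is at least $2q\mu$. Collecting them greedily gives $q$ disjoint sets with sums in $[\mu,2\mu]$, so (b) applies. □

**Lemma 3** *Let $n|B|\ge N$, with $C_0$ large. For either half of the sample, the following hold for all $h\in\mathcal V$ with probability at least $1-K^{-4}$, where $\omega=(\log K)/n_B$.*

(i) $n_B\asymp n|B|$.

(ii) $c\|h\|_B^2-C\omega\|h\|_{B,1}^2\le\operatorname{ave}_Bh^2\le C\|h\|_B^2+C\omega\|h\|_{B,1}^2$.

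(iii) $|\operatorname{ave}_Bh-\mathbb E_Bh|\le C\sqrt\omega\operatorname{pen}_B(h)$.

(iv) $|\operatorname{ave}_B(h\sigma\xi)|\le CM_B\sqrt\omega\,\|h\|_{B,1}$ *for* $\xi=\epsilon$ *and for* $\xi=\rho_\tau'(\epsilon-e_\tau)$.

*Proof* Part (i) is a binomial tail bound. Given $n_B$, the observations in $B$ are independent with law $P_B$.

Use the features consisting of $1$ and the Legendre polynomials of the sides $I_k$, centered under $P_B$. These $mK+1$ features are bounded on $B$. The coefficient vector $\mathbf v$ of $h$ satisfies $\|\mathbf v\|_2=\|h\|_B$ and $\|\mathbf v\|_1\le\sqrt m\|h\|_{B,1}$. Both choices of $\xi$ are centered and sub-Gaussian. Hoeffding's inequality and a union bound over the features give (iii) and (iv).

For (ii), we follow Loh and Wainwright (2012). Let $\Delta$ be the difference between the empirical and population second moment matrices. Fix a small constant $\delta$ and put $j=\lfloor c'/\omega\rfloor$, with $c'$ small. Then $j\ge1$ when $C_0$ is large.

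Apply Bernstein's inequality on a $1/4$-net, with at most $9^{2j}$ points, of the unit sphere of each coordinate subspace of dimension at most $2j$. With probability at least $1-2e^{-cn_B}$, all principal submatrices of $\Delta$ of order at most $2j$ have norm at most $\delta$.

Sort the entries of $\mathbf v$ by absolute value and cut them into blocks of length $j$. The Euclidean norms of the blocks sum to at most $\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt j$. Thus $|\mathbf v^\top\Delta\mathbf v|\le\delta(\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt j)^2$, and (ii) follows from Lemma 1(b). □

We now fix $c_1=a/(8a')$ and $\eta=ac_1/(12q)$. Note that $\eta\le a/8$.

**Lemma 4** *Choose $C_1$ and then $C_0$ large enough. On the event of Lemma 3, for every $t\ge M_B$, the fit (4) satisfies*

$$|G_0-\mathbb E_Bg^*|\le\eta t,\qquad\max_{k\ge1}\big|G_k-|g^*|_{B,k}\big|\le\eta t.\tag{9}$$

*Proof* Put $u=\hat f_B-f^*$, $v=\hat g_B-g^*$, $R^2=\|u\|_B^2+\|v\|_B^2$ and $D=\|u\|_{B,1}+\|v\|_{B,1}$.

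We have $\rho_\tau(x+x')\ge\rho_\tau(x)+\rho_\tau'(x)x'+(1-\tau)x'^2$ and $u^2+(u+v)^2\ge(u^2+v^2)/3$. Also, $\rho_\tau'$ is positively homogeneous. So the loss in (4) exceeds its value at $(f^*,g^*)$ by at least

$$\tfrac{1-\tau}3\operatorname{ave}_B(u^2+v^2)-\operatorname{ave}_B\{u\sigma\epsilon+(u+v)\sigma\rho_\tau'(\epsilon-e_\tau)\}.$$

By (iv), the last average is at most $\lambda_BD/2$ when $C_1$ is large. For the penalties,

$$\operatorname{pen}_B(f^*)-\operatorname{pen}_B(\hat f_B)\le2\sqrt sR-\operatorname{pen}_B(u),$$

$$\operatorname{pen}_B(g^*)-\operatorname{pen}_B(\hat g_B)\le2a't-\operatorname{pen}_B(v).$$

The second bound uses $\operatorname{pen}_B(g^*)\le a'\sum_ko_k(B)\le a't$, which follows from (7). This is where positivity replaces sparsity.

Since $\operatorname{pen}_B(u)+\operatorname{pen}_B(v)\ge D-2R$, optimality gives

$$\tfrac{1-\tau}3\operatorname{ave}_B(u^2+v^2)+\tfrac12\lambda_BD\le\lambda_B(4\sqrt sR+2a't).$$

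In particular, $D\le C(\sqrt sR+t)$. Put $\varrho=s\omega\le C/C_0$. By (ii),

$$cR^2\le C\sqrt\varrho\,(tR+t^2)+C\varrho(R^2+t^2).$$

Hence $R\le C\varrho^{1/4}t$ for large $C_0$. By (iii), $|G_0-\mathbb E_B\hat g_B|\le C\sqrt\omega(a't+D)\le C\sqrt\varrho\,t$. These two bounds give (9) when $C_0$ is large. □

## Appendix 2: Proof of Proposition 4

Put $c_2=c_m\eta/a'$ and $q_*=q+\lceil1/c_2\rceil$. Call a box with dyadic sides *admissible* if $n|B|\ge N$, $|T_B|\le q$, and $o_k(B)\ge c_2M_B$ for every $k\in T_B$. The family of admissible boxes is nonrandom and contains the cube.

**Lemma 5** *Every admissible box has $T_B\subset T^*$. For each $t>0$, at most $C$ admissible boxes have $M_B\in(t/2,t]$. There are at most $C\log n$ admissible boxes in all.*

*Proof* For $k\in T_B$, (7) gives $o_k\ge o_k(B)\ge c_2M_B\ge c_2\sum_{l\notin T_B}o_l$, and $o_k>0$. So at most $q+1/c_2$ indices $l$ have $o_l\ge o_k$, and $k\in T^*$.

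Now suppose that $M_B\in(t/2,t]$ and $k\in T_B$. Then $I_k$ is a dyadic interval on which $\sigma_k\le t$ and $\sigma_k$ oscillates by at least $c_2t/2$. We count such intervals.

The polynomial $\sigma_k$ has at most $m$ monotone pieces, so $\min(\sigma_k,t)$ has total variation at most $mt$. The maximal intervals of this kind have disjoint interiors, and there are therefore at most $2m/c_2$ of them.

If $I'\subset I$ are both of this kind, the derivative bound gives $c_2t/2\le Ct|I'|/|I|$. Each maximal interval thus contains boundedly many others. Since $T_B\subset T^*$, the second claim follows.

By (7), a bisection multiplies $M_B$ by at least $c_m$. An admissible box results from at most $\log_2n$ bisections, so $c_m^{\log_2n}M\le M_B\le M$. The last claim follows from the second. □

Call a run of Algorithm 1 *accurate* if the numbers $G_k$ that it uses satisfy (9) whenever $B$ is admissible and $t\ge M_B$. An accurate run exists for every $\sigma$: take $G_0=\mathbb E_Bg^*$ and $G_k=|g^*|_{B,k}$.

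**Lemma 6** *An accurate run visits only admissible boxes and satisfies all the conclusions of Proposition 4. Moreover, for every $\sigma$ satisfying (C4),*

$$n\Lambda_\sigma(\delta r(\sigma))\le C\delta^\kappa d\qquad(0<\delta\le1).\tag{10}$$

*Proof* **Invariants.** We show by induction that $B$ is admissible and $t\ge M_B$ at every fit. This holds at the start.

If Step 2 halves the label, then $aM_B\le at/4+\eta t\le at/2$, so the new label is still at least $M_B$. If it does not, then $a'M_B\ge at/4-\eta t\ge at/8$. Hence

$$c_1t\le M_B\le t\tag{11}$$

on leaving Step 2.

If Step 3 bisects along $k$, then $a'o_k(B)>\eta t\ge\eta M_B$. Each half $B'$ has $o_k(B')\ge c_mo_k(B)\ge c_2M_{B'}$. The other oscillations are unchanged and $M_{B'}\le M_B$. So $B'$ is admissible and its label is at least $M_{B'}$.

Lemma 5 now gives $T\subset T^*$ and bounds the number of boxes. The root needs at most $\log_2(t_0/M)$ halvings. Any other box inherits a label of at most $M_B/(c_1c_m)$ and needs boundedly many. This bounds the number of fits.

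**Information in the leaves.** A leaf with $n|B|\ge2N$ stops for one of two reasons. If $\max_{k\ge1}G_k\le2\eta t_B$, then $o_k(B)\le3\eta t_B/a\le M_B/(4q)$ for all $k$, and Lemma 2(c) applies. If $|T_B|=q$, then admissibility lets us apply Lemma 2(b) to the $q$ singletons in $T_B$, with $p_k=\sigma_k-\min_{I_k}\sigma_k$. In both cases, $\mathbb E_B\sigma^{-2}\le Ct_B^{-2}$.

On these leaves we use $\log(1+x^2)\le x^2$. On the leaves with $n|B|<2N$ we use $\log(1+x^2)\le qx^\kappa$ and Lemma 2(a). For every $\delta>0$, this gives

$$n\Lambda_\sigma(\delta\hat r)\le C\delta^2\hat r^2H+CN\delta^\kappa\sum_B(\hat r/t_B)^\kappa.$$

Let $\underline t$ be the smallest leaf label. Then $H\ge N/\underline t^2$, so $\hat r\le\underline t$. All leaf labels have the form $2^j\underline t$ with $j\ge0$. By (11) and Lemma 5, each value occurs boundedly often. The last sum is therefore bounded by a geometric series, and

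$$n\Lambda_\sigma(\delta\hat r)\le C(\delta^2+\delta^\kappa)d.\tag{12}$$

Taking $\delta$ to be a small constant shows that $r\ge c\hat r$.

Conversely, $\sigma\le t_B$ on $B$, and $\log(1+\delta^2x)\ge x\log(1+\delta^2)$ for $x\in[0,1]$. Hence

$$n\Lambda_\sigma(\delta\hat r)\ge c\log(1+\delta^2)\,\hat r^2H=c\log(1+\delta^2)\,d.$$

Taking $\delta$ to be a large constant shows that $r\le C\hat r$. Together with (12), this proves (10). □

*Proof of Proposition 4* By Lemma 5 and (C5), there are at most $CK$ admissible boxes. Lemma 3 holds for all of them with probability at least $1-CK^{-3}\ge1-K^{-2}$. On this event the run is accurate by Lemma 4, and Lemma 6 applies. □

## Appendix 3: Proofs of Theorem 1, Proposition 2 and Theorem 3

*Proof of Theorem 1* Put $O=\sum_{k>2m}o_k$, so that $\sigma\le\bar\sigma\le\sigma+O$. The first inequality gives $r(\sigma)\le r(\bar\sigma)$. We claim that

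$$\Lambda_\sigma(u)\le C\Lambda_{\bar\sigma}(u)\qquad(u>0).\tag{13}$$

We use $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$. If $O\le\sigma_0$, then $\bar\sigma\le2\sigma$ and (13) follows.

Otherwise, let $\Omega=\{z:\sigma_k(z_k)\le O\text{ for all }k\le2m\}$. Outside $\Omega$ we again have $\bar\sigma\le2\sigma$. On $\Omega$ we have $\bar\sigma\le(2m+2)O$.

Up to a null set, $\Omega$ is a finite disjoint union of boxes $B$ whose first $2m$ sides are connected components of the sets $\{\sigma_k\le O\}$. The maximum of $\sigma_k$ on such a side is $\min(O,o_k)$.

Apply Lemma 2(b) with $p_k=\sigma_k$ and $\mu=O/(4q)$. If $o_q\ge\mu$, use the singletons $\{1\},\dots,\{q\}$. If not, form $q$ sets greedily among the indices $k>2m$. In both cases, $\mathbb E_B\sigma^{-2}\le CO^{-2}$. Jensen's inequality then gives

$$\mathbb E_B\log(1+u^2/\sigma^2)\le\log(1+Cu^2/O^2)\le C\,\mathbb E_B\log(1+u^2/\bar\sigma^2).$$

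This proves (13).

By (13), and (10) applied to $\bar\sigma$, we have $n\Lambda_\sigma(\delta r(\bar\sigma))\le C\delta^\kappa d\le d$ for a small constant $\delta$. Thus $r(\sigma)\ge\delta r(\bar\sigma)$.

For the last claim, take $\sigma=z_1^m+\dots+z_{2m}^m$, which has $\alpha=2$. Replacing one component by its maximum makes the minimum of the scale positive. By Proposition 2, this multiplies the rate by a factor of order $\sqrt{\log(n/d)}$, which is unbounded. □

*Proof of Proposition 2* Expanding $\sigma_k$ at its zeros gives $|\{\sigma_k\le t\}|\asymp\min(1,t^{1/m_k})$. The event $\{\sigma\le t\}$ lies between $\bigcap_k\{\sigma_k\le t/|\mathcal A_2|\}$ and $\bigcap_k\{\sigma_k\le t\}$. By (C1), $P(\sigma\le t)\asymp\min(1,t^\alpha)$. Therefore

$$\Lambda_\sigma(u)=\int_0^\infty P(\sigma\le t)\,\frac{2u^2}{t(t^2+u^2)}\,dt$$

has order $u^\alpha$, $u^2\log(eM/u)$ or $u^2$ for $u\le M$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Solving (3) gives the result. If $\sigma_0>0$, then $\Lambda_\sigma(u)\asymp u^2$ for $u\le M$. □

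*Proof of Theorem 3* Choose $s$ disjoint blocks of $J=\lfloor K/(2s)\rfloor\ge K^{1/3}$ groups in $\mathcal K$. Independently in each block $j$, draw a uniform index $k_j$ and a uniform sign $\xi_j$. Put

$$f^*(z)=\mu\sum_{j=1}^s\xi_j\chi_1(z_{k_j}),\qquad\mu=\frac{\delta r}{\sqrt{3s}}.$$

Since $\chi_1^2\le3$, the prior variance of $f^*(z)$ is at most $\delta^2r^2$ for every $z$.

The responses are independent given $f^*$ and the design, and the Gaussian law maximizes entropy for a given variance. So the mutual information between $f^*$ and the data is at most

$$2n\cdot\tfrac12\Lambda_\sigma(\delta r)\le C\delta^\kappa s\log K,$$

by (10). As the $k_j$ are independent, this also bounds the sum of their individual mutual informations with the data.

Apply Fano's inequality in each block. For small $\delta$ and large $K_0$, any decoder finds at most $s/20$ of the $k_j$ on average. With probability at least $9/10$, it therefore misses at least $s/2$ of them. A correct selector finds them all, which proves (c).

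For (a), decode each block by the largest $\|\hat{\boldsymbol\beta}_k\|_2$. A missed block contributes at least $\min_x\{(\mu-x)^2+x^2\}=\mu^2/2$ to the squared error. The total is then at least $\delta^2r^2/12$.

For (b), suppose first that $\max_ko_k\le M/(4q)$. Lemma 2(c) gives $d=n\Lambda_\sigma(r)\le Cnr^2/M^2$. So $r\ge cM/\sqrt n$, and (a) suffices.

Otherwise some $k$ has $o_k>M/(4q)$. Compare $f^*=0$ with $f^*=\sigma_k/(4\sqrt n)$. Since $0\le\sigma_k\le\sigma$, the Kullback–Leibler divergence between the two samples is at most $1/16$. By Pinsker's inequality, their total variation distance is below $1/3$. The slope vectors differ by at least $cM/\sqrt n$. Under one of the two, any estimator errs by at least half this distance with probability at least $1/3$. Together with (a), this proves (b). □

## Appendix 4: Proof of Theorem 5

Work on the event that the run of Algorithm 1 is accurate and that Lemma 3(i)–(ii) hold, in the second half of the sample, for all admissible boxes. It has probability at least $1-2K^{-2}$. We condition on the first half and on all the covariates.

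Let $\|h\|_*$ and $\|h\|_{*,1}$ be the $\ell_2$ and $\ell_1$ norms of $(|h|_k)_{k\ge1,\,k\notin T}$. Note that $\sqrt s\lambda=C_2\hat r\asymp r$ and $\bar t\le CM$.

**Step 1: a weighted restricted eigenvalue.** Let $\mathcal C=\{h\in\mathcal V:\|h\|_{*,1}\le8\sqrt s\|h\|_*\}$. For a leaf $B$ and $k\notin T$, we have $|h|_{B,k}=|h|_k$. Thus $\|h\|_*\le\|h\|_B$, and $\|h\|_{B,1}\le(\sqrt{q_*+1}+8\sqrt s)\|h\|_B$ on $\mathcal C$.

For large $C_0$, Lemma 3 gives $\operatorname{ave}_Bh^2\ge c\|h\|_B^2$ on $\mathcal C$. By Lemma 1, $\sum_B|B|\,\|h\|_B^2\asymp\mathbb Eh^2\asymp\|h\|^2$. Summing over the leaves, we obtain a constant $c_3$ such that

$$\|h\|_w^2\ge c_3\max\Big\{\|h\|_*^2,\ \frac n{H\bar t^2}\|h\|^2\Big\}\qquad(h\in\mathcal C).\tag{14}$$

We take $\theta=8/c_3$.

**Step 2: the weighted oracle.** Let $S=\mathcal A_1\cup T$, and let $f^o$ minimize $\|y-f\|_w$ over $\mathcal V_S\subset\mathcal C$. It is unique by (14). The variables $\zeta_i=\sigma(Z^i)\epsilon_i/t(Z^i)$ are independent and centered, with $\|\zeta_i\|_{SG}\le b$. The function $f^o-f^*$ is linear in $\boldsymbol\zeta$, and $\|f^o-f^*\|_w\le H^{-1/2}\|\boldsymbol\zeta\|_2$.

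By (14), each slope of $f^o-f^*$ is a linear form in $\boldsymbol\zeta$. Its norm is at most $CH^{-1/2}$ for groups outside $T$, and at most $C\bar tn^{-1/2}$ for groups in $T$.

The weighted residual vector is an orthogonal projection of $\boldsymbol\zeta$. So $\langle\chi_j(z_k),y-f^o\rangle_w$ is also a linear form, with norm at most $H^{-1/2}\|\chi_j(z_k)\|_w\le CH^{-1/2}$.

Apply Hoeffding's inequality to these forms, with $C_2$ large. With probability at least $1-K^{-2}$,

$$\max_{k\notin T}|f^o-f^*|_k\le\lambda,\qquad\max_{k\in T}|f^o-f^*|_k\le\lambda',\qquad|\langle h,y-f^o\rangle_w|\le\frac\lambda4\sum_{k\notin S}|h|_k\tag{15}$$

for all $h\in\mathcal V$. The last bound uses the orthogonality of the residual to $\mathcal V_S$. The total failure probability so far is at most $3K^{-2}\le K^{-1}$.

**Step 3: contraction.** Define

$$E_\ell=\{k\in\mathcal A_1\setminus T:\lambda_k^{(\ell)}>0\}\cup\{k\notin S:\lambda_k^{(\ell)}<\lambda/2\}.$$

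Then $|E_0|\le s$. Suppose that $|E_\ell|\le2s$, and put $u=f^{(\ell+1)}-f^o$. Comparing the values of (6) at $f^{(\ell+1)}$ and $f^o$, and using (15), gives

$$\frac12\|u\|_w^2+\frac\lambda4\sum_{k\notin S\cup E_\ell}|u|_k\le\lambda\sum_{k\in E_\ell}|u|_k\le\lambda\sqrt{|E_\ell|}\,\|u\|_*.\tag{16}$$

Hence $\|u\|_{*,1}\le(4\sqrt{2s}+\sqrt{3s})\|u\|_*$, so $u\in\mathcal C$. By (14),

$$\|u\|_*\le2\lambda\sqrt{|E_\ell|}/c_3,\qquad\#\{k\notin T:|u|_k>\theta\lambda/2\}\le|E_\ell|/4.\tag{17}$$

Every $k\in E_{\ell+1}\setminus S$ is counted in (17). Thus $|E_{\ell+1}|\le s+|E_\ell|/4\le2s$, and the induction continues. With (15), we obtain

$$\|f^{(L)}-f^*\|_*\le C\sqrt s\lambda,\qquad\|f^{(L)}-f^*\|_{*,1}\le Cs\lambda.\tag{18}$$

The final refit changes only the intercept and the groups in $T\subset T^*$. This proves (a).

**Step 4: the refit.** Write $\hat f-f^*=u_T+u_*$, where $u_T\in\mathcal V_T$, $u_*\in\mathcal V_{T^c}$ and $u_*$ has mean zero under the law of $Z$. At the sample points, $u_T=\Pi(\sigma\epsilon-u_*)$, where $\Pi$ is the unweighted projection on $\mathcal V_T$.

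Lemma 3(ii) for the cube and (18) give $\operatorname{ave}u_*^2\le Cs\lambda^2(1+d/n)\le Cr^2$. For large $C_0$, they also give $\|u_T\|^2\le C\operatorname{ave}u_T^2$.

The range of $\Pi$ has dimension at most $mq_*+1$. Hoeffding's inequality in an orthonormal basis of this range shows that $\operatorname{ave}\{\Pi(\sigma\epsilon)\}^2\le CM^2x/n$ with probability at least $1-e^{-x}$. Hence $\|\hat f-f^*\|\le C(r+M\sqrt{x/n})$, and Lemma 1(b) gives (b).

**Step 5: selection.** With a large enough constant, the signal conditions give $|f^*|_k\ge(2\theta+1)\lambda$ on $\mathcal A_1\setminus T$, and $|f^*|_k>2\lambda'$ on $\mathcal A_1\cap T$.

If $k\in\mathcal A_1\cap E_{\ell+1}$, then $|f^{(\ell+1)}|_k<\theta\lambda$ and $|f^o|_k\ge2\theta\lambda$. So this $k$ is also counted in (17), and $|E_{\ell+1}|\le|E_\ell|/4$. Therefore $E_{L-1}$ is empty, and (16) and (14) give $f^{(L)}=f^o$. Now (15) yields $\hat{\mathcal A}_1=\mathcal A_1$. □

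## Appendix 5: Proof of Proposition 6

**The models.** Write $x_k=\chi_1(z_k)$ and $w(t)=\min(1,t_+^{3/5})$. For $\boldsymbol\gamma\in\mathbb R^{K-1}$, put $\sigma=a_0+\sum_{k\ge2}\gamma_kx_k$, where $a_0$ is a large absolute constant. Let $Z$ have density proportional to $w(\sigma(z))$ on the cube. Then (C4) holds.

Suppose that $\|\boldsymbol\gamma\|_2\le2$, and let $\mathbb E_U$ denote expectation under the uniform law. The uniform probability of $\{\sigma<1\}$ is at most $4/(a_0-1)^2$. Also, $\mathbb E_Uh^4\le C(\mathbb E_Uh^2)^2$ for $h\in\mathcal V$. For large $a_0$, the Cauchy–Schwarz inequality gives $\mathbb E_U\{h^2w(\sigma)\}\ge\frac12\mathbb E_Uh^2$. Thus the design density is at most $2$, and (C2) holds.

**Hiding the scale.** Draw $\boldsymbol\gamma\sim N(0,\mathbf I/n^3)$, so that $\|\boldsymbol\gamma\|_2\le2$ with probability tending to one. Generate the design by accepting uniform proposals with probability $w(\sigma)$. With probability tending to one, $8n$ proposals suffice.

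Let $\mathbf X$ be the $8n\times n^3$ matrix of their features $x_2,\dots,x_K$. Given the proposals, $\mathbf X\boldsymbol\gamma\sim N(0,\mathbf X\mathbf X^\top/n^3)$, and

$$\mathbb E\|\mathbf X\mathbf X^\top/n^3-\mathbf I\|_F^2\le C/n.$$

The Gaussian Kullback–Leibler formula and Pinsker's inequality let us replace $\mathbf X\boldsymbol\gamma$ by an independent $N(0,\mathbf I)$ vector, at a total variation cost of $o(1)$.

After this replacement, the $Z^i$ are uniform. The scales are independent copies of a variable $V$ with density proportional to $w(t)\varphi(t-a_0)$, where $\varphi$ is the standard normal density, and they are independent of the design. We call this the limit model. In it, $P(V\le t)\asymp t^{8/5}$ for $t\le1$, so $\mathbb EV^{-3/2}<\infty$.

**Lower bound.** The noise $V\epsilon$ has the absolutely continuous density $p=\mathbb E\varphi_V$, where $\varphi_v(u)=v^{-1}\varphi(u/v)$. Minkowski's inequality gives $\|p'\|_2\le C\,\mathbb EV^{-3/2}<\infty$, and $p\ge c$ on $[-1,1]$. By the Cauchy–Schwarz inequality,

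$$\int_{|u|>1}\frac{p'^2}p\le\mathbb E\big[V^{-2}\epsilon^2\,\mathbb 1(V|\epsilon|>1)\big]\le\mathbb E\epsilon^4.$$

The Fisher information $\mathcal I$ of $p$ is therefore finite, and $\int\{\sqrt{p(u-\delta)}-\sqrt{p(u)}\}^2du\le\mathcal I\delta^2/4$.

For small $c$, the limit models with $\beta_1^*=0$ and $\beta_1^*=2cn^{-1/2}$ are thus within $1/10$ in total variation. Average over these two values and over $\boldsymbol\gamma$. For large $n$, the event $|\hat\beta_1-\beta_1^*|\ge cn^{-1/2}$ has probability at least $0.44$ in the original model.

**Known scale.** Given the design, the weighted least squares error is normal with mean zero and variance $\{\sum_i\chi_1(Z_1^i)^2/\sigma(Z^i)^2\}^{-1}$. Fix $x>0$. In the limit model and for large $n$, some observation has $|\chi_1(Z_1^i)|\ge1$ and scale at most $xn^{-5/8}$, except with probability $\exp(-cx^{8/5})$.

Hence, for large $C$ and $n$, the error exceeds $Cn^{-5/8}$ with probability at most $0.01$ on average over $\boldsymbol\gamma$. By Markov's inequality, this probability exceeds $0.1$ only on a set of $\boldsymbol\gamma$ of prior mass at most $0.1$.

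Remove that set and the set $\{\|\boldsymbol\gamma\|_2>2\}$. Since $0.44-0.1-o(1)>1/4$, one of the remaining pairs $(\beta_1^*,\boldsymbol\gamma)$ has both required properties. □
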